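\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Almost EFX at Any Multiplicity:\\ EF$k$X for Additive Valuations with $k$ Polynomial in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complete allocations of indivisible goods that are envy-free up to \emph{any} $k$ goods (EF$k$X). On multi-hypergraphs of girth at least 3, Kakatelis et al.\ (2026) obtain such allocations with $k$ equal to twice the edge multiplicity. We show that, for additive valuations, $k$ can be bounded by a polynomial in the number of agents alone. Every instance with $n$ additive agents admits a complete EF$k$X allocation with $k=(20n)^{90}$, whatever the girth, the multiplicity and the number $m$ of goods. The guarantee has no approximation factor, and the removed goods may be worthless to the envious agent. We also show that every additive instance with $m\ge2$ has a complete allocation in which all agents are EF3X towards every bundle but at most one, and that bundle has at most $(20n)^{71}\lceil\log_2 m\rceil$ goods. Both are existence results, and the exponents are not optimized.
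\end{abstract}

\section{Introduction}

Indivisible goods cannot always be divided without envy, so discrete fair division asks how little envy can be guaranteed. Envy-freeness up to one good (EF1) lets the envious agent choose a good to remove from the envied bundle, and can always be achieved \cite{Budish,Lipton}. Envy-freeness up to any good (EFX) demands that every choice of the good works \cite{Caragiannis}. Complete EFX allocations can fail to exist for submodular valuations \cite{NoEFX}. For additive valuations they exist for up to four agents \cite{CGM,Four}, and the general question is open.

Akrami, Rezvan and Seddighin \cite{ARS} relaxed EFX to EF$k$X, where envy must vanish after the removal of any $k$ goods. Even for large $k$, this notion keeps the main difficulty of EFX. If a bundle contains $k$ goods that an agent considers worthless, then that agent may not envy the bundle at all.

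Much progress has come from the setting in which agents are vertices, goods are hyperedges, and a good matters only to its endpoints \cite{CFKS}. Kakatelis, Lianeas, Sgouritsa and Sotiriou \cite{KLSS} consider multi-hypergraphs of girth at least 3. They obtain EF2X at multiplicity 1 and, for additive valuations, EF3X at multiplicity 2. In general, their $k$ is twice the multiplicity. Every instance is a single hyperedge of multiplicity $m$. Asking whether $k$ has to grow with the multiplicity is therefore a question about unrestricted instances, and it is the question studied here.

\subsection{Our Contribution}

Our main result is that every instance with $n$ additive agents has a complete EF$k$X allocation with $k=(20n)^{90}$ (Theorem~\ref{thm:main}). In particular, for additive agents on any multi-hypergraph, $k$ need not grow with the multiplicity. Our second result shows that, for additive agents, the constant $3$ suffices towards all bundles but one. The exceptional bundle has at most $(20n)^{71}\lceil\log_2m\rceil$ goods (Theorem~\ref{thm:three}).

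In Section~\ref{sec:pursue} we show how to obtain an exact guarantee from a nearly envy-free fractional allocation whose unallocated part is valuable to everyone. Theorem~\ref{thm:three} follows quickly. In Section~\ref{sec:poly} we create such an unallocated part while fixing the location of only polynomially many goods, which gives Theorem~\ref{thm:main}.

The bounds are informative only when there are many more goods than agents. They do not replace the small constants known for sparse hypergraphs, and we do not claim polynomial running time.

\subsection{Related Work}

\noindent\textbf{EF2X and EF$k$X.} EF2X allocations exist for restricted additive valuations \cite{ARS} and for four agents with cancelable valuations \cite{AGS}. For any number of additive agents, the closest work is that of Filos-Ratsikas, Kalantzis and Wang \cite{FKW}, who obtain $\frac{k+1}{k+2}$-EF$k$X for each $k\ge2$. Theorem~\ref{thm:main} shows that the factor can be made exactly $1$ once $k$ is polynomial in $n$.

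\smallskip\noindent\textbf{Approximate EFX and Charity.} Complete $1/\sqrt2$-EFX allocations exist for all additive instances \cite{Root}. Exact EFX is possible if fewer than $n$ goods remain unallocated \cite{CKMS}. This does not by itself give EF$k$X for any $k$ independent of $m$, since a leftover good can make a bundle with many worthless goods envied. It does suffice when some bundle is small. Placing leftover goods in small bundles is also the idea behind the EF2X results of \cite{KSS,KLSS}.

\smallskip\noindent\textbf{Multigraphs and Hypergraphs.} EFX allocations exist on simple graphs \cite{CFKS}, on multigraphs with cancelable valuations \cite{Multi}, and on hypergraphs of girth at least 4 \cite{LSS}. EF2X for girth at least 3 is originally due to Kaviani, Seddighin and Shahrezaei \cite{KSS}.

\smallskip\noindent\textbf{Borrowed Techniques.} We treat most goods as divisible at first, as in the mixed model of Bei et al.\ \cite{Bei}, and use them to pay the subsidies of Halpern and Shah \cite{HS}. Our last step is envy-cycle elimination \cite{Lipton} in decreasing order of value, which Plaut and Roughgarden \cite{PR} used for identical rankings. We run it on virtual values, in the spirit of \cite{KLSS,FKW}.

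\section{Preliminaries}

An instance has agents $[n]$, with $n\ge2$, and a set $M$ of $m\ge2$ goods. Each valuation $v_i$ is nonnegative and additive. For a vector $x$ indexed by goods we write $v_i(x)=\sum_g x(g)v_i(g)$.

\subsubsection*{Types of Allocations/Fairness}
An \emph{allocation} $(X_1,\dots,X_n)$ consists of disjoint bundles, and is \emph{complete} if they cover $M$. Agent $i$ is \emph{EF$k$X towards} $X_j$ if $v_i(X_i)\ge v_i(X_j\setminus Y)$ for every $Y\subseteq X_j$ with $|Y|=k$. This is automatic when $|X_j|\le k$. An allocation is EF$k$X if the condition holds for all $i,j$. EFX is the case $k=1$.

\subsubsection*{Configurations}
Bundles will change hands, so we build them in $n$ numbered \emph{slots}.

\smallskip\noindent\textbf{Assignment.} An assignment is a bijection $\sigma$ from agents to slots. The agent assigned to slot $1$ is the \emph{holder}. Given a matrix $(a_{ib})$, the \emph{envy} of $i$ is $\max_b a_{ib}-a_{i\sigma(i)}$, and her \emph{lead} is $a_{i\sigma(i)}-\max_{b\ne\sigma(i)}a_{ib}$. The assignment is \emph{envy-free} if all envies are zero.

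\smallskip\noindent\textbf{Configuration.} A configuration consists of a partition $M=S\cup F_1\cup\dots\cup F_n$, vectors $x_1,\dots,x_n\in[0,1]^S$ with $\sum_bx_b\le\mathbf 1$, and an assignment. Slot $b$ contains the \emph{fixed set} $F_b$ and the fractions $x_b$. The \emph{pool} is $r=\mathbf 1-\sum_bx_b$. We write
\[
V_{ib}=v_i(F_b)+v_i(x_b),\qquad A_i=v_i(r).
\]
Envy and lead in a configuration refer to the matrix $V$.

\subsubsection*{Known Results}

\begin{fact}[\cite{CKMS}]\label{f:charity}
There is an EFX allocation whose set $P$ of unallocated goods satisfies $|P|<n$ and $v_i(P)\le v_i(X_i)$ for all $i$.
\end{fact}

\begin{fact}[\cite{EG}]\label{f:market}
Let $r\ge0$ satisfy $v_i(r)>0$ for all $i$. There is a division $r=\sum_jy_j$, with $y_j\ge0$ and $u_j:=v_j(y_j)>0$, such that $v_j(g)/u_j\ge v_i(g)/u_i$ for all $i$ whenever $y_j(g)>0$. Consequently $v_i(y_j)\le u_i$ and $u_i\ge v_i(r)/n$.
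\end{fact}

\begin{fact}[\cite{SS}]\label{f:unit}
Suppose that objects with reserve prices are offered to buyers who want at most one object each. There are a matching and prices, at least the reserve prices and equal to them on unsold objects, such that every buyer maximizes value minus price. Buying nothing is an option of value and price $0$.
\end{fact}

\section{Pursuing EF$k$X Allocations}\label{sec:pursue}

\subsection{Results and roadmap}

\begin{theorem}\label{thm:main}
Every instance with $n$ additive agents admits a complete EF$k$X allocation with $k=(20n)^{90}$.
\end{theorem}

\begin{theorem}\label{thm:three}
Every instance with $n$ additive agents and $m\ge2$ goods admits a complete allocation in which all agents are EF3X towards every bundle, except possibly one bundle of at most $(20n)^{71}\lceil\log_2m\rceil$ goods.
\end{theorem}

Throughout, let
\[
q=20n,\qquad \varepsilon=q^{-4},\qquad \gamma=q^{-71}.
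\]
Our intermediate goal is a \emph{$K$-good} configuration for some $K\le q^2$. This means that every agent $i$ has $A_i>0$ and satisfies the following properties.

\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black]
\begin{enumerate}[(1)]
\item The envy of $i$ is at most $\varepsilon A_i$.
\item $v_i(g)\le K\gamma A_i$ for every $g\in S$.
\item For each slot $b\ne1$, either $v_i(F_b)\le KA_i$ or
$V_{ib}\le\max_cV_{ic}-\big(v_i(S)+v_i(F_b)\big)/K$.
\end{enumerate}
\end{tcolorbox}

These properties weaken as $K$ grows, and are unaffected by rescaling a valuation.

\paragraph{Proof Roadmap.}
We glue the most valuable goods together and apply Fact~\ref{f:charity}. If the glued good forms a bundle on its own, that small bundle takes the leftovers. Otherwise we work towards a good configuration, which we complete in three steps.

Step 1 enlarges the pool until it cannot grow by more than a polynomial factor. Step 2 builds a complete envy-free fractional allocation and divides the agents into classes. Every agent prefers her slot to those of other classes by a definite amount. Within a class, the agents almost agree on the value of each good of $S$ that the class holds, apart from a set $J$ placed in slot $1$. Step 3 rounds this allocation and redistributes the smallest goods of each class, leaving slot $1$ non-envied.

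\subsection{Basic subroutines}

The first lemma uses the longest-path subsidies of \cite{HS}; see \cite{Kawase} for related bounds. The second is one augmentation of the Hungarian method \cite{Kuhn}.

\begin{lemma}\label{l:subsidy}
If some assignment has all envies at most $e$ for $(a_{ib})$, then there are $t_b\in[0,ne]$ and an envy-free assignment for $(a_{ib}+t_b)$.
\end{lemma}

\begin{proof}
Let $\sigma$ maximize $\sum_ia_{i\sigma(i)}$. It minimizes the sum of envies, which is therefore at most $ne$. Give arc $i\to j$ weight $a_{i\sigma(j)}-a_{i\sigma(i)}$. No cycle has positive weight. Let $t_{\sigma(i)}$ be the largest weight of a possibly empty simple path from $i$. It is at most the sum of envies, and
$t_{\sigma(i)}\ge a_{i\sigma(j)}-a_{i\sigma(i)}+t_{\sigma(j)}$ for all $j$.
\end{proof}

\begin{lemma}\label{l:auction}
Suppose that the holder $h$ has envy at most $e$ for $(a_{ib})$ and all other agents have envy $0$. Then there are $p_b\in[0,e]$, with $p_1=0$, and an envy-free assignment for $(a_{ib}-p_b)$.
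\end{lemma}

\begin{proof}
Let $c_{ib}=\max_{b'}a_{ib'}-a_{ib}$. Join a start node to each slot $b$ by an arc of length $c_{hb}$. If $i$ holds $b\ne1$, join $b$ to each $b'$ by an arc of length $c_{ib'}$. Let $d(b)$ be the distance from the start, so $d(1)\le e$, and put $p_b=\max\{0,d(1)-d(b)\}$.

If $i$ holds $b\ne1$, then $c_{ib'}+p_{b'}\ge p_b=c_{ib}+p_b$ for all $b'$. Also $c_{hb'}+p_{b'}\ge d(1)$ for all $b'$. These are equalities along a shortest simple path to slot $1$. Move each agent of that path along her arc.
\end{proof}

\begin{lemma}\label{l:start}
Let $E\subsetneq M$, $S=M\setminus E$, $R\subseteq S$ and $\delta_i=\max_{g\in S}v_i(g)$. One of the following holds.
\begin{enumerate}[(a)]
\item Some complete allocation has a bundle of at most $|E|+|R|+n$ goods, and all agents are EFX towards all other bundles.
\item There is a configuration with $F_1=E$, the other fixed sets empty, and $R$ in the pool, such that $u_i:=V_{i\sigma(i)}$ satisfies
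\[
\max_bV_{ib}\le u_i+\delta_i,\qquad v_i(E)\le u_i,\qquad v_i(M\setminus R)\le(n+1)u_i+n\delta_i .
\]
\end{enumerate}
Moreover, (a) holds if $v_i(E)\ge v_i(S)$ for some $i$.
\end{lemma}

\begin{proof}
For the last statement, apply Fact~\ref{f:charity} to $S$ and the other agents, and give $E\cup P$ to $i$.

In general, treat $E$ as one good and apply Fact~\ref{f:charity} to it together with $S\setminus R$. If some bundle is exactly $E$, add $R\cup P$ to it to get (a). Otherwise every nonempty bundle contains a good of $S$. Removing such a good, and using $v_i(P)\le u_i:=v_i(X_i)$, gives the three inequalities. If $E$ is allocated, call its bundle slot $1$.

If $E$ is unallocated, let $h$ maximize $v_i(E)/u_i$, with $0/0=0$, and let $a\le1$ be the maximum. Replace her bundle by $E$ and a fraction $1-a$ of each good of $X_h$, and call this slot $1$. She values it at $u_h$. Each $i$ values it at most at $au_i+(1-a)(u_i+\delta_i)$.
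\end{proof}

\subsection{From a good configuration to a complete allocation}

\subsubsection{Step 1: Stabilizing the pool}

An envy-free configuration is \emph{stable} if the following holds for every assignment $\tau$ under which each agent $i$ has envy at most $\varepsilon A_i$ for $V$. In every envy-free configuration with the same fixed sets and assignment $\tau$, each $i$ values the pool at most at $q^8A_i$.

\begin{lemma}\label{l:stable}
Given a $K$-good configuration with $K\le q^2$, there is a stable $2K$-good configuration with the same fixed sets and with pool values $A_i^*\ge A_i/2$. If the original holder $h$ has lead $\lambda\ge A_h^*$, then she remains the holder and has lead at least $\lambda/2$.
\end{lemma}

\begin{proof}
Write $A_i^0$ for the original pool values. Call a slot $b\neq1$ \emph{far} for $i$ if $v_i(F_b)>KA_i^0$. For an agent $h$, let $\mathcal P_h$ be the polytope of tuples $(\hat x_j)_{j\in[n]}$ with $\hat x_j\ge0$, $\sum_j\hat x_j\le\mathbf1$ and
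\[
v_i(\hat x_j)+\mathbf 1_{j=h}v_i(F_1)\le v_i(\hat x_i)+\mathbf 1_{i=h}v_i(F_1)+KA_i^0\qquad\text{for all }i,j.
\]
If $\mathcal P_h\ne\emptyset$, let $B_i(h)$ be the maximum of $v_i(\mathbf1-\sum_j\hat x_j)$ over it. By averaging $n$ maximizers, choose $\hat x^h\in\mathcal P_h$ whose unallocated part is worth at least $B_i(h)/n$ to every $i$.

Put $\beta=q^{-7}$. We use two operations.
\begin{itemize}
\item \emph{Pay.} If all envies are at most $2\varepsilon A_i$, apply Lemma~\ref{l:subsidy} to $(V_{ib}/A_i)$ and add $t_br$ to each slot $b$. Here $t_b\le2n\varepsilon$, and the result is envy-free.
\item \emph{Mix.} Take an assignment $\tau$ with all envies at most $\varepsilon A_i$, whose holder $h$ has not yet been processed and has $\mathcal P_h\ne\emptyset$. Adopt $\tau$ and replace each $x_{\tau(j)}$ by $(1-\beta)x_{\tau(j)}+\beta\hat x_j^h$. This \emph{processes} $h$.
\end{itemize}
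Pay once. Then, as long as possible, mix and pay.

There are at most $n$ mixings and $n+1$ payments. A mixing retains at least a fraction $1-\beta$ of each $A_i$, and a payment at least $1-2n^2\varepsilon$. Thus $A_i$ never falls below half of any earlier value. In total, each $V_{ib}$ changes by at most
\[
(n\beta+2n(n+1)\varepsilon)\,v_i(S)\le v_i(S)/(4K).
\]
By Property (3), a far slot therefore always trails the best slot of $i$ by at least $(v_i(S)+v_i(F_b))/(2K)$, which exceeds $\varepsilon A_i$.

After a mixing, the envy of $i$ towards a slot that is not far is at most $\varepsilon A_i+2\beta KA_i^0$, with $A_i$ taken before the mixing. This is at most $2\varepsilon$ times her new pool value, so the payment is applicable. The same estimates show that the final configuration is $2K$-good.

For stability, let $\tau$ have envies at most $\varepsilon A_i^*$ in the final configuration, and let $h$ be its holder. Then $\tau$ assigns nobody a far slot. Hence the fractional bundles of any envy-free configuration with assignment $\tau$ form a point of $\mathcal P_h$. In that case $h$ must have been processed, and so $B_i(h)\le2nA_i^*/\beta\le q^8A_i^*$.

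Finally, suppose that the original holder $h$ prefers slot $1$ to each other slot $b$ by $\lambda_b\ge\lambda\ge A_h^*$. Then $A_h\le2\lambda$ throughout, and $v_h(F_b)\le2K\lambda_b$ by Property (3). While her lead is at least $\lambda/2$, only $h$ can be processed, so there are at most one mixing and two payments. After any of these, her preference for slot $1$ over $b$ is at least $(1-\beta-4\beta K-8n\varepsilon)\lambda_b\ge\lambda_b/2$.
\end{proof}

\subsubsection{Step 2: Separating the agents into classes}

Take a stable $q^2$-good configuration. Apply Fact~\ref{f:market} to its pool, $r=\sum_jy_j$, and rescale the valuations so that $v_j(y_j)=1$. Define the \emph{price} $\pi(g)=\max_iv_i(g)$, and extend it linearly to sets and vectors. Then $1\le A_i\le n$, and $v_j=\pi$ on the support of $y_j$. By Property (2),
\[
\pi(g)\le\eta:=q^{-68}\qquad\text{for all }g\in S.
\]
We keep this scaling in Steps 2 and 3. Let $\kappa=1/(10n^2)$.

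\begin{lemma}\label{l:plan}
There are a set $J\subseteq S$, a partition of the agents into classes, and an envy-free configuration with the same fixed sets and an empty pool, such that:
\begin{enumerate}[(a)]
\item Every agent prefers her slot to each slot of another class by at least $q^{-48}$.
\item $J$ lies wholly in slot $1$. If a slot of class $C$ contains a positive fraction of $g\in S\setminus J$, then $\mu(g):=\max_{i\in C}v_i(g)$ satisfies
\[
\mu(g)\ge q^{-15}\pi(g)/8>0,\qquad v_i(g)\ge(1-\kappa)\mu(g)\quad\text{for all }i\in C.
\]
\item Every agent values the part of $S\setminus J$ in her slot at least at $1/(2n)$.
\item An agent who had lead $\lambda>1$ has lead at least $\lambda-1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=q^{-15}$, $s=q^{-7}$ and $\nu=q^{-19}$. After choosing $J$, we build the configuration as a sum of three envy-free layers.

\smallskip\noindent\emph{The set $J$.}
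For each pair $i,j$, let $D_{ij}$ consist of the goods $g\in S$ with
\[
\max\{v_i(g),v_j(g)\}\ge\rho\pi(g)/2,\qquad
\max\{v_i(g),v_j(g)\}>(1+q^{-3})\min\{v_i(g),v_j(g)\}.
\]
Start with $J$ equal to the goods of $S$ of price zero. While some pair has $0<\pi(D_{ij}\setminus J)\le s$, add $D_{ij}$ to $J$. Each pair is used at most once, so $\pi(J)\le n^2s/2$.

Call $i,j$ \emph{alike} if $D_{ij}\subseteq J$. Every other pair has $\pi(D_{ij}\setminus J)>s$. For each such pair, scale the indicator vector of $D_{ij}\setminus J$ down to price $s$. Let $z$ be the pointwise maximum of these vectors, or $0$ if there are none. Then $\pi(z)\le n^2s/2$.

Move all of $J$ into slot $1$. Set $z$ aside by multiplying the shares of each $g\notin J$ in all $x_b$ and $y_j$ by $1-z(g)$. Each $V_{ib}$ changes by at most $n^2s$. Call the new values $V'_{ib}$, and let $x'_b$ and $y'_j$ be the new vectors on $S\setminus J$. We have $\pi(y'_j)\ge0.9$.

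To \emph{pay $t$ to agent $j$} means to give her the multiple of $y'_j$ of price $t$. She values this at exactly $t$, and everybody else at most at $t$. Each agent will be paid less than $0.4$ in total.

\smallskip\noindent\emph{First layer: returning goods of low relative value.}
Define
\[
a_{ib}=V'_{ib}+\max\big\{\rho\pi(w)-v_i(w):0\le w\le x'_b,\ \pi(w)\le q^{10}\big\}.
\]
The maximum lies in $[0,q^{-5}]$, so the original assignment has envies at most $q^{-5}+2n^2s\le2q^{-5}$ for $a$. Lemma~\ref{l:subsidy} gives an assignment $\sigma$ and subsidies $t_b\le2nq^{-5}$.

The owner $j$ of slot $b$ under $\sigma$ returns her maximizer $w_b$ to the pool, and is paid $\rho\pi(w_b)+t_b$. Each $i$ now values that slot at most at $a_{ib}+t_b$, with equality for $j$. The resulting configuration is envy-free.

For the original matrix $V$, the envies under $\sigma$ are at most $2(n+1)q^{-5}\le\varepsilon\le\varepsilon A_i$. By stability, the new pool has price at most $n^2q^8<q^{10}$. In particular, no constraint $\pi(w_b)\le q^{10}$ is tight. Hence every owner $j$ has returned all of each good in $x'_b$ with $v_j(g)<\rho\pi(g)$.

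\smallskip\noindent\emph{Second layer: separation.}
Divide $(\rho/8,\rho/4]$ into $q^4/(8n)$ intervals of the form $(\theta,\theta+n\nu]$. The $n$ ratios $v_i(g)/\pi(g)$ of a good meet at most $n$ intervals. So for some interval, the goods with a ratio in it carry at most $s/4$ of $\pi(z)$. Fix this $\theta$ and set $z$ to zero on those goods. For $g\notin J$ let
\[
\xi_i(g)=\max\{0,\ v_i(g)/\pi(g)-\theta\}.
\]
While, for some pair, the goods with $|\xi_i(g)-\xi_j(g)|>\nu$ carry a positive amount at most $s/n^2$ of $\pi(z)$, set $z$ to zero on them. Altogether we have removed price at most $3s/4$.

Call $i,j$ \emph{close} if $|\xi_i-\xi_j|\le\nu$ on the remaining support of $z$. The \emph{classes} are the connected components of this relation. Close agents are alike. Indeed, for a pair that is not alike, some $g\in D_{ij}\setminus J$ remains in the support, and there $|\xi_i(g)-\xi_j(g)|\ge q^{-3}\rho/4>\nu$.

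Give each agent $j$ the fraction $z(g)\xi_j(g)/n$ of every good $g$, and pay her
\[
\pi(z)-\sum_g\frac{\pi(g)z(g)}n\Big(\theta\xi_j(g)+\frac{\xi_j(g)^2}2\Big)\ \in[0,\pi(z)].
\]
Put $\varphi_{ig}(t)=(v_i(g)/\pi(g)-\theta)t-t^2/2$. Agent $i$ values what $j$ receives in this layer at most at
\[
\pi(z)+\sum_g\frac{\pi(g)z(g)}n\,\varphi_{ig}(\xi_j(g)),
\]
with equality if $i=j$. For $t\ge0$ we have $\varphi_{ig}(\xi_i(g))-\varphi_{ig}(t)\ge(t-\xi_i(g))^2/2$. So the layer is envy-free. If $i,j$ are not close, then $i$ prefers her own part by at least $\nu^2s/(2n^3)\ge q^{-48}$.

\smallskip\noindent\emph{Third layer: completion.}
Divide everything still unallocated by Fact~\ref{f:market}. Each $j$ values this supply at least at $1/2$, because of the unused part of $y'_j$, and at most at $q^{10}$. Her share is thus worth at least $1/(2n)$ to her. Every good in it satisfies $v_j(g)\ge\pi(g)/(2nq^{10})\ge\rho\pi(g)$.

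\smallskip
Adding the layers proves (a) and (c). An agent with lead $\lambda>1$ keeps her slot in the first layer, and loses at most $\varepsilon$ of her lead there. The other layers cannot reduce it, which proves (d).

For (b), let $j\in C$ hold a positive fraction of $g\notin J$. Suppose first that $v_j(g)\ge\rho\pi(g)$. Follow a simple path of close, hence alike, agents from $j$. Inductively, the value of $g$ stays at least $\rho\pi(g)/2$ and changes by a factor of at most $1+q^{-3}$ per step. The ratio of the smallest to the largest value in $C$ is therefore at least $(1+q^{-3})^{-2n}\ge1-\kappa$.

Otherwise $g$ came from $z$ in the second layer, so $\xi_j(g)>0$. The choice of $\theta$ gives $\xi_j(g)>n\nu$. All $\xi_i(g)$ with $i\in C$ are within $(n-1)\nu$ of one another, so all are positive. The ratios $v_i(g)/\pi(g)$ thus exceed $\theta\ge\rho/8$ and differ by at most $n\nu\le\kappa\theta$.
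\end{proof}

\subsubsection{Step 3: Final allocation}

\begin{lemma}\label{l:final}
Given a stable $q^2$-good configuration, there is a complete allocation in which nobody envies the bundle of slot $1$, and everybody is EF$(|F_b|+3)$X towards the bundle of each slot $b\ne1$. An agent with lead $\lambda>A_i$ in the configuration has lead at least $\lambda-A_i$ in the allocation.
\end{lemma}

\begin{proof}
Start from Lemma~\ref{l:plan}. Consider the complete fractional allocations of $S$ whose support lies in the current support and which preserve all $n^2$ values $V_{ib}$. A vertex of this polytope has at most $|S|+n^2$ positive entries, so it splits at most $n^2$ goods. Give each split good to a slot holding part of it. Each $V_{ib}$ changes by at most $n^2\eta$, and all envies are at most $2n^2\eta$.

Now treat each class $C$ separately. Until the last paragraph, only its agents and slots are considered. Call the goods of $S\setminus J$ in its slots \emph{regular}, and call $\mu(g)\le\eta$ the \emph{size} of $g$. Let $W=13n^4\eta$. Take regular goods in nondecreasing order of size until their total is in $[W,W+\eta)$, and call this set $\Phi$.

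\smallskip\noindent\emph{Removing $\Phi$ evenly.}
Each slot gives up its goods of $\Phi$, and then further regular goods, until it has lost total size in $[W+\eta,W+2\eta)$. This is possible by Lemma~\ref{l:plan}(c). Return the removed goods outside $\Phi$ one at a time, always to a slot of largest net loss. The net losses stay within $\eta$ of one another and have positive average, so no slot receives more than $W+3\eta$. By Lemma~\ref{l:plan}(b), all envies are now at most
\[
e:=2n^2\eta+\eta+2\kappa(W+3\eta).
\]

\smallskip\noindent\emph{Returning $\Phi$.}
Process the goods $g\in\Phi$ in nonincreasing order of size, as follows.
\begin{enumerate}[(i)]
\item Define the \emph{virtual value} of a slot to be its true value, plus a bonus $\mu(g)$ if it is slot $1$. Draw an arc $b\to b'$ if the owner of $b$ has a strictly higher virtual value for $b'$.
\item Reassign slots along cycles until the graph is acyclic.
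\item Add $g$ to a source of the graph. If some slot has not yet received a good of $\Phi$, choose a source with a possibly empty path to such a slot.
\end{enumerate}

The bonus never increases. Hence an agent's virtual utility minus the current bonus never decreases, and it is a lower bound on her true utility. This has three consequences.
\begin{enumerate}[(A)]
\item No true utility falls more than $\eta$ below its value at the start of this phase.
\item If $g$ is the latest good of $\Phi$ added to slot $b$, then the envy towards $b$ is at most $2\mu(g)$.
\item Once slot $1$ has received a good of $\Phi$, nobody envies it.
\end{enumerate}
For (C), note that slot $1$ was a source, bonus included, just before its latest good was added. After the addition, every agent's virtual utility is therefore at least her true value for slot $1$. Reassignments and additions to other slots preserve this. So does lowering the bonus, which affects only the owner of slot $1$. For all other agents, virtual and true utility coincide.

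\smallskip\noindent\emph{Every slot receives a good of $\Phi$.}
Let $t_b$ be the total size added so far to $b$ in this phase, and let $b(i)$ be the slot that $i$ held when the phase began. By (A) and (B), envies never exceed $e+\eta$. So if $i$ holds $b$, or has an arc to $b$, she values $b$ at most $e+2\eta$ below $b(i)$. Initially she valued $b$ at most $e$ above $b(i)$. It follows that
\begin{equation}\label{eq:gap}
t_b\ge t_{b(i)}-\Delta,\qquad\text{where }\Delta:=2e+2\eta+\kappa(W+\eta)\le6n^2\eta+\frac{W}{2n^2}.
\end{equation}
Suppose that the sorted values $t_b$ have a gap larger than $\Delta$, and let $H$ be the slots above the gap. By \eqref{eq:gap}, the agents who started in $H$ hold slots of $H$. They thus hold all of them, and no arc leaves $H$.

While some slot has received nothing, the source chosen in (iii) therefore has $t_b\le(n-1)\Delta$. If some slot never received anything, the total size added would be at most $n^2\Delta<W$, a contradiction.

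\smallskip\noindent\emph{Fairness.}
Within the class, slot $1$ is non-envied by (C). Let $b\ne1$, and let $g$ be the last good added to it. Every regular good in $b$ has size at least $\mu(g)$. Any $|F_b|+3$ goods of $b$ include three regular ones. These are worth at least $3(1-\kappa)\mu(g)\ge2\mu(g)$ to each member of the class, which suffices by (B).

Finally, the goods moved within one class have total size at most $n(W+2\eta)$. Their price is thus at most $112n^5q^{15}\eta$. Including the rounding, every agent's value for every slot differs from that in Lemma~\ref{l:plan} by at most $q^{-48}/4$. By (A), her utility has dropped by at most $n^2\eta+W+3\eta\le q^{-48}/4$. So there is no envy between classes, by Lemma~\ref{l:plan}(a). The statement about leads follows from Lemma~\ref{l:plan}(d) and $A_i\ge1$.
\end{proof}

\subsection{EF3X towards all bundles but one}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
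Let $\ell=\lceil\log_2m\rceil$. We may assume $m>q^{71}\ell$, since otherwise one agent can take everything. Start with $E=\emptyset$, and let $S$ and $\delta_i$ be as in Lemma~\ref{l:start}. Stop if some agent has $v_i(E)\ge v_i(S)$. Otherwise, if some $i$ has fewer than $2q^{70}$ goods of value at least $\delta_i/2$ in $S$, move those goods to $E$ and repeat.

Each move at least halves $\delta_i$. After $\ell$ moves for one agent, she values $E$ at least as much as $S$. Thus $|E|\le2nq^{70}\ell$. If we stopped because $v_i(E)\ge v_i(S)$, use Lemma~\ref{l:start}(a) with $R=\emptyset$.

Otherwise let $R$ be the union of the $2q^{70}$ best goods in $S$ of each agent, and apply Lemma~\ref{l:start}. Outcome (a) suffices, since $|E|+|R|+n\le q^{71}\ell$. In outcome (b) we have $A_i\ge v_i(R)\ge q^{70}\delta_i>0$, so the configuration is $q$-good. Apply Lemmas~\ref{l:stable} and~\ref{l:final}, noting that $F_b=\emptyset$ for $b\ne1$.
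\end{proof}

\section{Pursuing a Bound Independent of the Number of Goods}\label{sec:poly}

The logarithm above is the cost of searching for many goods of comparable value to form the pool. We now create the pool differently. Agents buy a few goods out of slot $1$, and pay by returning a fraction of their own slots.

Put
\[
T'=q^{71},\qquad T=q^{81},\qquad \Lambda=q^{88},\qquad \omega=q^{-5}.
\]
We may assume $m>q^{90}$. Fix for each agent a ranking of the goods by value. Let $E_0$ be the union of the agents' best $\Lambda$ goods, and $E\supseteq E_0$ the union of their best $2n\Lambda$ goods. Apply Lemma~\ref{l:start} with $R=\emptyset$. Since $|E|+n\le q^{90}$, outcome (a) proves Theorem~\ref{thm:main}.

We may therefore assume that outcome (b) holds and that all $\delta_i$ are positive. Rescale so that $u_i=1$. Then $\delta_i\le v_i(E)\le1$ and $v_i(M)\le3n$. Every good outside $E_0$ is worth at most $1/\Lambda$ to everyone. Each $i$ has at least $n\Lambda$ goods of value at least $\delta_i$ in $E\setminus E_0$.

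\subsection{Step 1: Selling goods out of the first slot}

We first run the sales on a matrix $a$ in which payments are simply subtracted. Initially $a_{ib}=a^0_{ib}:=\min\{1,V_{ib}\}$, and the assignment is envy-free for $a$. Applying Lemma~\ref{l:auction} means subtracting its charges from $a$ and adopting its assignment. Set $Q=[n]$ and $t=T$, and repeat the following round until $Q$ is empty.

\begin{tcolorbox}[colback=black!5!white,colframe=black!75!black]
\begin{enumerate}[1.]
\item Choose $i\in Q$ and a set $L$ of $t$ undrawn goods of $E\setminus E_0$ maximizing $v_i(L)$. Mark these goods as drawn and label $L$ with $i$. Repeat until some agent $j$ has $n$ labels in this round. Let $s_j$ be her value for the last set, put $\tau_j=\omega s_j$, and remove $j$ from $Q$.
\item If $j$ is the holder, subtract $\tau_j$ from $a_{j1}$ and apply Lemma~\ref{l:auction}. If she is still the holder, add $\tau_j$ back, call her \emph{special}, set $t=T'$, and end the round.
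\item Offer the $n$ sets labeled $j$ to all agents except $j$ and the holder, with reserve prices $v_j(L)$, using Fact~\ref{f:unit}. Agent $j$ buys one unsold set at its reserve price. If the owner of slot $b$ buys $L$ at price $p$, move $L$ from $F_1$ to $F_b$. For every $i$, subtract $v_i(L)$ from $a_{i1}$ and add $v_i(L)-p$ to $a_{ib}$.
\item If the holder has positive envy, apply Lemma~\ref{l:auction}.
\end{enumerate}
\end{tcolorbox}

Drawn goods that are not bought stay in $F_1$. Let $p_b$ be the total charged to slot $b$, through sales and through Lemma~\ref{l:auction}. Then $p_1=0$, and $a_{ib}=a^0_{ib}+v_i(F_b)-p_b$ for $b\ne1$.

At most $n^3T<n\Lambda$ goods are drawn in total. The last set of $j$'s round is her best available set. So, for the value of $t$ used to draw it,
\begin{equation}\label{eq:draw}
\delta_j\le s_j/t,\qquad\text{and}\qquad v_j(g)\le s_j/t\ \text{ for every good $g$ drawn later.}
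\end{equation}

\begin{lemma}\label{l:sales}
The assignment is envy-free for $a$ after each round, and the following hold.
\begin{enumerate}[(a)]
\item Each agent values all sold goods together at most at $\omega$. Moreover $p_b\le4\omega$, and every envy-free assignment during the process gives each agent at least $1-4\omega$.
\item For each non-special $j$ there is a slot $b\ne1$ with $a^0_{jb}\ge1/2$ and final $p_b\ge s_j$.
\item There is at most one special agent $h$. She is the final holder, and has lead at least $\tau_h/2$ for $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In line 3, each non-holder gains a nonnegative amount in her own slot, and no more than that in any other slot. This includes $j$, since all prices are at least her values. Only the holder can become envious, so line 4 restores envy-freeness.

At most $n^2T$ goods are sold, each worth at most $1/\Lambda$, and $n^2T/\Lambda\le\omega$. No buyer pays more than her value, so the sale prices total at most $\omega$. In line 4, the holder's envy is at most twice her value for the goods just sold. These steps thus charge each slot at most $2\omega$ in total. Line 2 charges each slot at most $\sum_j\tau_j\le\omega$. Each agent's entry for her initial slot therefore stays at least $1-4\omega$, which proves (a).

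A non-special $j$ pays at least $s_j$ in her round, for the slot $b\ne1$ that she then holds. By (a), $a^0_{jb}\ge1-5\omega\ge1/2$. This is (b).

A special agent $h$ has lead at least $\tau_h$ after her round. By \eqref{eq:draw}, all later sales together reduce it by at most $2n^2T's_h/T\le\tau_h/2$. She thus stays the holder, which proves (c).
\end{proof}

\subsection{Step 2: Reaching a good configuration}

Keep the final assignment and fixed sets, and replace each $x_b$ by $(1-p_b)x_b$. A special agent $h$ may have no value for the resulting pool. If she exists, add to $S$ and to the pool $T'$ \emph{dummy goods}, each worth $s_h/T$ to her and $0$ to everybody else. Their total value to her is
\[
d:=T's_h/T=q^{-5}\tau_h.
\]

\begin{lemma}\label{l:good}
The resulting configuration is $q$-good. If there is a special agent $h$ and $A_h\le\tau_h/8$, then her lead is at least $\tau_h/4$.
\end{lemma}

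\begin{proof}
The pool contains a fraction $p_b$ of the original contents of each slot $b\neq1$. Hence
\begin{equation}\label{eq:pool}
b\ne1\ \text{ and }\ a^0_{ib}\ge1/2\quad\Longrightarrow\quad p_b\le2A_i.
\end{equation}
So $A_i\ge s_i/2$ for non-special $i$, while $A_h\ge d$ for the special agent. By \eqref{eq:draw}, every good of $S$, dummy or not, is worth at most $2A_i/T'$ to $i$. This gives $A_i>0$ and Property (2).

We have $V_{ib}\ge a_{ib}$ for all $i,b$, so every agent values her slot at least at $1-4\omega$. If $a^0_{ib}<1-6\omega$, then $V_{ib}\le1-5\omega$, and $i$ prefers her slot to $b$ by at least $\omega$. Otherwise, for $b\neq1$,
\begin{equation}\label{eq:error}
V_{ib}-a_{ib}\le p_b(1-a^0_{ib})+\delta_i\le(12\omega+2/T')A_i .
\end{equation}
For $b=1$ the difference is at most $\delta_i$, plus $\tau_i\le2\omega A_i$ if $i$ is non-special and $\tau_i$ was subtracted. As the assignment is envy-free for $a$, Property (1) follows. So does the statement about $h$, by Lemma~\ref{l:sales}(c), inequality \eqref{eq:error} and $\tau_h\le\omega$.

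For Property (3), fix $i$ and $b\ne1$. If $a^0_{ib}<1/2$, then $i$ prefers her slot to $b$ by at least $1/4$. Since $v_i(S)+v_i(F_b)\le3n+1\le q/4$, the second alternative holds.

Suppose instead that $a^0_{ib}\ge1/2$. Sets sold up to and including $i$'s round have price at least her value for them. Those in $F_b$ are thus worth at most $p_b\le2A_i$ to her. Slot $b$ receives at most $n$ sets in later rounds. By \eqref{eq:draw}, each is worth at most $s_i\le2A_i$ to her if she is non-special, and at most $d\le A_i$ if she is special. Thus $v_i(F_b)\le(2n+2)A_i\le qA_i$.
\end{proof}

\subsection{Step 3: Final allocation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{l:stable} to the configuration of Lemma~\ref{l:good}. We obtain a stable $2q$-good configuration with pool values $A_i^*$. Its fixed sets satisfy $|F_b|+3\le nT+3\le q^{90}$ for $b\ne1$. If there is no special agent, Lemma~\ref{l:final} finishes the proof. Otherwise it remains to remove the dummy goods.

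\smallskip\noindent\emph{Case 1: $A_h^*\le\tau_h/16$.}
Before stabilization we had $A_h\le2A_h^*\le\tau_h/8$, so the lead of $h$ was at least $\tau_h/4$. After stabilization it is at least $\tau_h/8$. Lemma~\ref{l:final} gives a complete EF$k$X allocation, with $k=q^{90}$, in which her lead is at least $\tau_h/16\ge d$. Delete the dummy goods. Agent $h$ envies nobody. The other agents have no value for the deleted goods and remain EF$k$X.

\smallskip\noindent\emph{Case 2: $A_h^*>\tau_h/16$.}
Delete the dummy goods from the stable configuration. Only the values of $h$ change, each by at most
\[
d\le16q^{-5}A_h^*\le16q^{-5}v_h(S),
\]
where $S$ still includes the dummy goods. Her pool value remains at least $A_h^*/2$, and her envy is at most $d\le\varepsilon A_h^*/2$. Each gap in Property (3) shrinks by at most $d\le v_h(S)/(4q)$. We thus have a $4q$-good configuration of the original instance. Apply Lemma~\ref{l:stable} once more, and then Lemma~\ref{l:final}, which is allowed because $8q\le q^2$.
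\end{proof}

\section{Conclusion}

For additive valuations, envy can always be limited to any $k$ goods with $k$ polynomial in the number of agents, regardless of the hypergraph and its multiplicities. Whether an absolute constant suffices remains open. By Theorem~\ref{thm:three}, the constant $3$ already suffices towards all bundles but one. Two further questions are whether these allocations can be found in polynomial time, and whether $k$ must grow with the multiplicity for general monotone valuations.

\end{document}
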